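\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Exam}{Example}
\newtheorem{Alg}{Algorithm}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}

\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\gb}{\bar{\boldsymbol{\gamma}}}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\newcommand{\Q}{\mathbf Q}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\eg}{\epsilon^{\gamma}}
\newcommand{\ev}{\epsilon^{v}}

\begin{document}

\title{A Short Convergence Proof for Queue-Aware Primal-Dual Learning
in Network MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Cui, Huang and Lau states that their two-timescale
learning algorithm for network MIMO converges almost surely, and that
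the limit satisfies the per-cluster Bellman equations and the power
constraints. A two-state example shows that the theorem is false as
printed. We prove its whole conclusion, keeping its accessibility
hypothesis, under the premises that the original proof uses without
justification and one added regularity condition. The proof is short
and uses no differential equation and no stochastic approximation
theorem. For the potential functions, we write down a norm in which
each small Bellman step contracts, so that a single estimate gives both
boundedness and convergence. For the Lagrange multipliers, we show that
the limit point farthest from a dual optimum is the only limit point.
Ties between actions are allowed, and with finitely many actions the
dual optimum need not be unique.
\end{abstract}

\newpage

\section{Introduction}

In a clustered network MIMO system, delay-aware control chooses a
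clustering pattern and the transmit powers from the channel and queue
states, subject to an average power budget at each base station. Cui,
Huang and Lau \cite{CHL} learn such a control online. Each cluster
estimates a potential function by relative value iteration, and each
base station adjusts a Lagrange multiplier on a slower timescale.
Their main result, \cite[Theorem~1]{CHL}, is the almost sure
convergence of this coupled scheme.

Convergence proofs for schemes of this kind are of two types. The
first type follows limiting ordinary differential equations (ODEs). It
combines a stability theorem \cite{BM,YWS}, a theorem on asynchronous
updates \cite{Basync}, an analysis of the relative value ODE
\cite{ABB}, a two-timescale theorem \cite{Btwo}, and an envelope
argument for the multipliers \cite{Bac,SBKB}. The proof in \cite{CHL}
is mainly of this type. The second type uses a contraction. It is
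assumed in \cite{CN} and in \cite{SBM}; the latter treats two
timescales, with bounded fast iterates and a transition law that is
Lipschitz in the slow variable. Closest to our first lemma is the work
of Chen, Chen, Si and Wang \cite{CCSW}. For unconstrained problems,
they derive a one-step contraction from accessibility of one state.
Their seminorm is a supremum over multi-step policies.

A complete proof has to deal with three obstacles.

\begin{itemize}
\item {\bf Lack of Contraction:} The Bellman operator need not
contract the span seminorm. We follow the principle of \cite{CCSW},
but our norm has a closed form and the contraction is a direct
computation. The norm applies layered weights, like those of Tseng
\cite{Tseng} for shortest path problems, to pairs of states, as in
Doeblin's coupling.

\item {\bf Unbounded and Asynchronous Iterates:} We group the slots
into short blocks and rescale the noise in each block, a device taken
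from \cite{BM}. A block is then one contracting step plus a small
error, and no separate stability proof is needed.

\item {\bf Discontinuous Greedy Policies:} The greedy policy can jump
as the multipliers move, so the dual function need not be
differentiable. We examine only the passages through a small ball, in
the manner of \cite{Nur}, and center the ball at the limit point
farthest from a dual optimum. One linear inequality, obtained from the
usual occupation measure description \cite{Altman}, rules these
passages out.
\end{itemize}

The statement in \cite{CHL} cannot be proved literally, because it is
false (Section~\ref{sec:counter}). Theorem~\ref{thm:main} below has
the same conclusion and four assumptions. Assumption~\ref{as:access}
follows from the hypothesis of \cite{CHL}. Assumptions~\ref{as:update}
and~\ref{as:greedy} spell out what is taken for granted in
\cite[Appendices~B and~C]{CHL}, and the conclusion fails if either is
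omitted. Assumption~\ref{as:reg} is a restriction of our own, and
Proposition~\ref{prop:weak} gives what we can prove without it. We
also take the powers to be bounded; \cite{CHL} instead assumes
attained minima and bounded noise.

We use no lemma of \cite{CHL}. Besides elementary analysis, the proof
of Theorem~\ref{thm:main} needs Banach's fixed point theorem,
separation of convex sets (including Farkas' lemma), and one fact
about martingales \cite[Sec.~12.13]{Williams}: a square-integrable
martingale converges almost surely (a.s.) on the event that the
conditional variances of its increments have a finite sum.
Table~\ref{tab:acr} collects the abbreviations.

\begin{table}[h]
\centering
\begin{tabular}{|l|l||l|l|}
\hline
BS & base station & LM & Lagrange multiplier\\
CCSI & intra-cluster channel state & CQSI, GQSI & intra-cluster, global queue state\\
\hline
\end{tabular}
\caption{Abbreviations}\label{tab:acr}
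\end{table}

\section{System Models}

This section records the features of the model of \cite{CHL} on which
convergence depends. There are $B$ BSs with power budgets
$\overline{\mathbf P}=(\overline P_b)$. The LM vector $\g$ lies in the
box $\mathcal G=[0,\gamma_{\max}]^B$, and $|\cdot|$ is the Euclidean
norm.

\subsection{Cluster Model}

Cluster $n$ is a set $\omega_n$ of BSs. It has finitely many CQSI
states $i$, one of which is the reference state $I$. Channels and
arrivals are i.i.d.\ over slots. An action is a \emph{power table}
$u$, which assigns a power vector to each of the finitely many CCSI
values. The tables allowed in state $i$ form a nonempty compact set
$\mathcal U_n(i)$. The mean powers $P_b(i,u)$ and the transition
probabilities $p_n(j|i,u)$ are continuous in $u$. With delay cost
$D_n(i)$, the mean per-stage cost is
\[
\overline g_n(\g,i,u)=D_n(i)+\sum_{b\in\omega_n}
\gamma_b\big(P_b(i,u)-\overline P_b\big).
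\]
Theorem~1 of \cite{CHL} is stated for queues that hold an integer
number of bits, at most $N_Q$. A user then has at most $N_Q+1$ service
levels. If each level is delivered with the least power that achieves
it, the sets $\mathcal U_n(i)$ are finite. Infinite sets occur in the
packet model of \cite[Sec.~V]{CHL}.

\subsection{Network Model}

A \emph{configuration} $x=(\Q,C,\{u_n\})$ consists of a GQSI $\Q$, a
clustering pattern $C$ (an allowed partition of the BSs), and a table
$u_n\in\mathcal U_n(\Q_n)$ for each $\omega_n\in C$. Configurations
form a compact set $\X$. Put $D(x)=\sum_{\omega_n\in C}D_n(\Q_n)$, and
let $\s(x)$ be the vector of mean BS powers minus
$\overline{\mathbf P}$.

Let $X_t$ be the configuration in slot $t$. The $\sigma$-field $\F_t$
contains the past and $X_t$, but not the channels and arrivals of slot
$t$. Given $\F_t$, the bounded power vector $\mathbf P(t)$ has mean
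$\overline{\mathbf P}+\s(X_t)$, and $\Q(t+1)$ has law $p(\cdot|X_t)$,
where $p$ is continuous. With $\mathbf e_{\Q}$ the unit row vector at
$\Q$, we write
\[
\Delta(x)=p(\cdot|x)-\mathbf e_{\Q}.
\]

\section{Problem Formulation}

We now state the two properties required of the limit.

\subsection{Per-cluster Bellman Equation}

For a potential vector $V$, define
\begin{align}
T_{n,i}(\g,V)&=\min_{u\in\mathcal U_n(i)}
\Big\{\overline g_n(\g,i,u)+\sum_jp_n(j|i,u)V(j)\Big\},\label{eq:T}\\
F_{n,i}(\g,V)&=T_{n,i}(\g,V)-V(i)-\big(T_{n,I}(\g,V)-V(I)\big).\nonumber
\end{align}
The Bellman equation in \cite[Theorem~1]{CHL} is $F_n(\g,V)=0$. As in
\cite{CHL}, potentials are normalized to lie in
$\mathcal V_n=\{V:V(I)=0\}$. The map $F_n$ takes values in
$\mathcal V_n$. It is Lipschitz in $(\g,V)$, since \eqref{eq:T} is a
minimum of affine functions with bounded coefficients.

\subsection{Power Constraints}

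\begin{Def}[Greedy Configuration]
A configuration is \emph{greedy for} $(\g,\{V_n\})$ if its pattern
minimizes $\sum_{\omega_n\in C}V_n(\Q_n)$ and each of its tables
attains the minimum in \eqref{eq:T}.
\end{Def}

\begin{Def}[Steady State]
A \emph{steady state} is a probability measure $\mu$ on $\X$ with
$\int\Delta\,d\mu=0$. We put $\s(\mu)=\int\s\,d\mu$ and
$L(\mu,\g)=\int D\,d\mu+\g\cdot\s(\mu)$.
\end{Def}

Conditioning $\mu$ on $\Q$ gives a stationary policy, possibly
randomized, and $\int\Delta\,d\mu=0$ says that $\mu$ is a stationary
law of that policy. The power constraints therefore read
$\s(\mu)\le\mathbf 0$.

\section{Online Learning and Its Convergence}

\subsection{Primal-Dual Learning Algorithm}

The step sizes $\ev_t$ and $\eg_t$ are deterministic and nonnegative.
Each sequence has infinite sum and finite sum of squares, and
$\eg_t/\ev_t\to0$.

\begin{Alg}[Online Primal-Dual Learning]\label{alg}
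Fix $V_n^0\in\mathcal V_n$ and $\g^0\in\mathcal G$. In slot $t$:
\begin{itemize}
\item {\bf Step 1 [Control]:} Use a configuration $X_t$ that is greedy
for $(\g^t,\{V_n^t\})$. Ties may be broken in any way.
\item {\bf Step 2 [Potentials]:} Set
$V_n^{t+1}(i)=V_n^t(i)+\alpha_n^t(i)Y_n^t(i)$, where $Y_n^t(i)$ is an
$\F_{t+1}$-measurable sample and $Y_n^t(I)=0$. The $\F_t$-measurable
step $\alpha_n^t(i)$ is $\ev_l$ if entry $i$ receives its $l$-th
update in this slot, and is $0$ if it is not updated.
\item {\bf Step 3 [Multipliers]:} Set
$\g^{t+1}=\Gamma\big(\g^t+\eg_t(\mathbf P(t)-\overline{\mathbf P})\big)$,
where $\Gamma$ projects onto $\mathcal G$.
\end{itemize}
\end{Alg}

\subsection{Convergence Analysis}

We treat the Bellman equation first, then the potentials, and then the
LMs.

\begin{Asump}[Accessibility]\label{as:access}
Each cluster has a state that is accessible from all its states under
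every choice of one table per state.
\end{Asump}

\begin{Lem}[Contraction]\label{lem:contract}
Under Assumption~\ref{as:access}, there are a norm $\|\cdot\|$ on
$\mathcal V_n$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:contract}
\big\|V-V'+h\big(F_n(\g,V)-F_n(\g,V')\big)\big\|
\le(1-\kappa h)\|V-V'\|
\end{equation}
for all $\g$, all $V,V'\in\mathcal V_n$ and $0\le h\le\frac12$.
Moreover, $F_n(\g,\cdot)$ has exactly one zero $V_n^*(\g)$ in
$\mathcal V_n$, and $V_n^*$ is Lipschitz.
\end{Lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{Asump}[Unbiased and Balanced Updates]\label{as:update}
For each cluster $n$ and each $i\ne I$:
\begin{itemize}
\item[(a)] Whenever entry $i$ is updated,
$\mathbb E[Y_n^t(i)|\F_t]=F_{n,i}(\g^t,V_n^t)$ and
$|Y_n^t(i)|\le c(1+|V_n^t|)$, where $c$ is a constant.
\item[(b)] Almost surely,
$\sum_{t=r}^{r'}(\alpha_n^t(i)-a_t)\to0$ as $r\to\infty$, uniformly
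over the $r'$ with $\sum_{t=r}^{r'}a_t\le1$. Here $a_t\ge0$ is a
deterministic sequence, common to all entries of the cluster, with
$a_t\to0$, $\sum a_t=\infty$ and $\eg_t=o(a_t)$.
\end{itemize}
\end{Asump}

\begin{Lem}[Potentials on the Fast Timescale]\label{lem:fast}
Under Assumptions~\ref{as:access} and~\ref{as:update},
$V_n^t-V_n^*(\g^t)\to0$ a.s.\ for every cluster.
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{Rem}[Interpretation of Assumptions~\ref{as:access} and~\ref{as:update}]
The hypothesis of \cite[Theorem~1]{CHL} is that, along every sequence
of policies, a product of matrices
$\epsilon\mathsf P+(1-\epsilon)\mathsf I$ has a positive $I$-th
column, where $\mathsf P$ is the transition matrix of the policy.
Taking all the policies equal gives Assumption~\ref{as:access}. Our
accessible state need not be $I$.

The proof in \cite[Appendix~B]{CHL} begins by asserting that all
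entries run on one clock up to a change of time, and that the noise is
a bounded martingale difference. Assumption~\ref{as:update} is our
precise form of these two assertions. Part (a) is easy to arrange
online. Let $Z_n^t(i)$ be the per-stage cost plus the potential of the
next state that would result from state $i$, under a greedy table and
the channels and arrivals of the \emph{current} slot. This is the
virtual experience of \cite{MvdS}. Its conditional mean is
$T_{n,i}(\g^t,V_n^t)$, so (a) holds for
\begin{equation}\label{eq:sample}
Y_n^t(i)=Z_n^t(i)-Z_n^t(I)-V_n^t(i).
\end{equation}
The sample in \cite{CHL} instead takes the reference term from the
last visit to $I$, which biases it (Example~\ref{ex:stale}).

Part (b) holds with $a_t=\ev_t$ whenever
$\sum_t(\alpha_n^t(i)-\ev_t)$ converges. This is so if every entry is
updated in every slot. If only the visited entry is updated, it is so
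for $\ev_l=1/l$ when the update frequencies have positive limits, and
for $\ev_l=1/(l\log l)$ when they have positive lower limits. Indeed,
with $l$ the update count at time $t$, the partial sums equal
$\log(l/t)$ and $\log(\log l/\log t)$, respectively, plus a convergent
sequence.
\end{Rem}

Let $\X(\g)$ be the compact set of configurations that are greedy for
$(\g,\{V_n^*(\g)\})$. A steady state supported on $\X(\g)$ is called
\emph{greedy at} $\g$. One always exists, because a finite Markov
chain has a stationary law.

\begin{Asump}[Greedy Control Minimizes the Lagrangian]\label{as:greedy}
There is a family $\mathcal M$ of steady states such that:
\begin{itemize}
\item[(a)] For each $\g\in\mathcal G$, every steady state that is
greedy at $\g$ lies in $\mathcal M$ and attains
$G(\g)=\min_{\mu\in\mathcal M}L(\mu,\g)$.
\item[(b)] Some maximizer of $G$ on $\mathcal G$ has all its
coordinates below $\gamma_{\max}$.
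\end{itemize}
\end{Asump}

\begin{Asump}[Regularity]\label{as:reg}
The LM steps satisfy $\sum_t|\eg_{t+1}-\eg_t|<\infty$, as every
eventually nonincreasing sequence does. Also, either all the sets
$\mathcal U_n(i)$ are finite, or $G$ has only one maximizer on
$\mathcal G$.
\end{Asump}

\begin{Lem}[LMs on the Slow Timescale]\label{lem:slow}
Under Assumptions~\ref{as:access}--\ref{as:reg}, a.s.\ $\g^t$
converges to a maximizer $\g^\infty$ of $G$, and some steady state
$\mu$ that is greedy at $\g^\infty$ satisfies $\s(\mu)\le\mathbf 0$
and $\g^\infty\cdot\s(\mu)=0$.
\end{Lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{Rem}[Interpretation of Assumption~\ref{as:greedy}]
In \cite[Appendix~C]{CHL} it is asserted that the pattern selection
policy does not change with $\g$, and that the greedy power policy
minimizes the Lagrangian given that selection policy. This is part
(a), with $\mathcal M$ the steady states that use this selection
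policy. The same appendix ignores the projection. Part (b) says that
the cap, which \cite{CHL} leaves unspecified, is large enough.
\end{Rem}

The three lemmas give the main result.

\begin{Thm}[Convergence of the Learning Algorithm]\label{thm:main}
Under Assumptions~\ref{as:access}--\ref{as:reg}, a.s.\
$(V_n^t,\g^t)\to(V_n^\infty,\g^\infty)$ for every cluster, where
\[
T_{n,I}(\g^\infty,V_n^\infty)-V_n^\infty(I)+V_n^\infty(i)
=T_{n,i}(\g^\infty,V_n^\infty)\qquad\text{for all }i.
\]
A stationary policy that is greedy for the limit meets the power
constraints of all BSs in steady state. It randomizes only among tied
actions, so it is the greedy policy itself when there are no ties.
\end{Thm}
\begin{IEEEproof}
Lemma~\ref{lem:slow} gives $\g^\infty$ and the policy.
Lemma~\ref{lem:fast} and the continuity of $V_n^*$ give
$V_n^t\to V_n^*(\g^\infty)$, which is a zero of
$F_n(\g^\infty,\cdot)$.
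\end{IEEEproof}

The next statement is not needed for Theorem~\ref{thm:main}. It covers
the setting presumed in \cite[Appendix~C]{CHL}, where each $\g$
determines a single ergodic policy and the LM steps may be irregular.

\begin{Prop}[Without Assumption~\ref{as:reg}]\label{prop:weak}
Let Assumptions~\ref{as:access}--\ref{as:greedy} hold. Suppose either
that $\sum_t|\eg_{t+1}-\eg_t|<\infty$, or that for each $\g$ all
policies greedy at $\g$ have the same transition matrix
$\mathsf P_{\g}$ and the powers of this matrix converge. Then a.s.\
every limit point of $\g^t$ maximizes $G$. If the maximizer is unique,
the conclusions of Theorem~\ref{thm:main} hold.
\end{Prop}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\section{Application to Static Clustering}

When the pattern is fixed, all the assumptions can be checked from the
model data.

\begin{Cor}\label{cor:static}
Suppose that there is one pattern, that the queues of each cluster $n$
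follow the law $p_n$, and that Assumption~\ref{as:access} holds.
Update every entry in every slot by \eqref{eq:sample}, and let $\eg_t$
be nonincreasing. Suppose that some steady state has $s_b\le-\sigma<0$
for all $b$, and that $\gamma_{\max}>(\max D-\min D)/\sigma$. Then the
conclusions of Theorem~\ref{thm:main} hold if the sets of tables are
finite. For compact sets of tables, they hold outside a Lebesgue null
set of budget vectors.
\end{Cor}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

With Poisson arrivals, the state in which all buffers are full is
accessible whatever the powers, so Assumption~\ref{as:access} is
automatic. If zero power is allowed, one may take
$\sigma=\min_b\overline P_b$.

\section{Counterexamples and Discussions}\label{sec:counter}

Some condition like Assumption~\ref{as:update}(b) is plainly needed.
Accessibility of $I$ does not force any other state to be visited, and
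an entry that is never updated keeps its initial value. Likewise, a
cap that is too low can prevent the LMs from enforcing the budgets.
The two examples below concern Assumptions~\ref{as:update}(a)
and~\ref{as:greedy}(a). Both satisfy the hypothesis of
\cite[Theorem~1]{CHL}.

\begin{Exam}[The Printed Update Is Biased]\label{ex:stale}
Take one BS, one user, equiprobable channel values $\pm1$, a one-bit
buffer and delay cost $Q$. Let $I=Q(0)=0$, and let the arrivals $A(t)$
be Bernoulli$(\frac12)$. A waiting bit is always sent, and the budget
exceeds the power used. Start from $\gamma^0=0$. Then $\gamma^t=0$ and
$Q(t+1)=A(t)$ for all $t$. Every transition probability is $\frac12$,
and the Bellman equation says that $V(1)=1$.

Write $v=V^t(1)$, and let $\bar t$ be the last slot with an empty
queue. When $Q(t)=1$, the sample of \cite[Sec.~IV-B]{CHL} is
\[
\big[1+V^t(Q(t+1))\big]-V^t(Q(\bar t+1))-v=1+A(t)v-2v,
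\]
because the definition of $\bar t$ forces $Q(\bar t+1)=1$. Its
conditional mean is $1-\frac32v$. On the event that $V^t(1)$
converges, the martingale part of the recursion converges too. The
steps have infinite sum, so the limit must be $\frac23$. Hence, with
probability one, the printed algorithm does not converge to a solution
of the Bellman equation.
\end{Exam}

\begin{Exam}[Greedy Clustering Can Violate the Budget]
Take two BSs with one user each, one-bit buffers, delay cost $Q_1+Q_2$
and one table per state. Bits arrive with probabilities
$\lambda_1=\frac15$ and $\lambda_2=\frac45$. The BSs work either
separately or as a joint cluster. Waiting bits are sent independently,
each with probability $\frac12$, except that the joint cluster serves
user 1 with probability $\frac12+\varepsilon$. The mean power of BS 1
is $5Q_1$ when the BSs are separate and $Q_1+5Q_2$ when they are
joint. BS 2 always has mean power $Q_2$, and its budget is $2$. (We
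prescribe these figures directly, since the theorem and its proof in
\cite{CHL} use no property of the precoders.)

A queue with cost $cQ$, arrival probability $\lambda$ and service
probability $\nu$ has potential $cQ/(\lambda+\nu(1-\lambda))$, and the
potentials of independent queues add. When $Q_1=1$, the joint
potential minus the sum of the separate potentials is therefore
strictly less than
\[
\tfrac53\big[(1+\gamma_1)-(1+5\gamma_1)\big]+\tfrac{10}9\cdot5\gamma_1
=-\tfrac{10}9\gamma_1\le0 .
\]
So, for every $\g$, a greedy policy uses the joint cluster whenever
$Q_1=1$. Let $\pi$ be the stationary law of $(Q_1,Q_2)$ for
$\varepsilon=0$; it does not depend on the policy. Every greedy policy
makes BS 1 spend at least $\pi(1,0)+6\pi(1,1)-O(\varepsilon)$. Using
the joint cluster only in state $(1,0)$ costs
$\pi(1,0)+5\pi(1,1)+O(\varepsilon)$. For small $\varepsilon>0$, the
budget $\overline P_1=\pi(1,0)+\frac{11}2\pi(1,1)$ is strictly
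feasible, yet no greedy policy meets it, whatever the LMs and the cap.
\end{Exam}

\section{Summary}

A weighted norm on pairs of states and one block estimate show that
the potentials track the solution of the Bellman equation. A
separating hyperplane at the farthest limit point shows that the LMs
converge. Together they prove a corrected form of
\cite[Theorem~1]{CHL}. Unbiased samples can be obtained by changing
one term of the update. Lagrangian optimality of the greedy control
holds for static clustering, but for dynamic clustering it has to be
assumed. When the sets of tables are infinite and $G$ has several
maximizers, we have proved only that the LMs approach the set of
maximizers.

\section*{Appendix A: Proof of Lemma \ref{lem:contract}}

We drop the index $n$. Number the states $1,\dots,N$ as follows; we
may assume $N\ge2$. State $1$ is the accessible state. At each later
stage, some unnumbered state enters the numbered set with positive
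probability under every table, and we number it next. Otherwise we
could choose tables that keep the unnumbered states among themselves,
contrary to Assumption~\ref{as:access}. By compactness, all these
probabilities are at least some $\delta\in(0,1]$. Put
$w_i=(\delta/3)^{i-1}$. Then
\begin{equation}\label{eq:w}
\sum_kp(k|i,u)w_k\ge\delta w_{i-1}=3w_i
\qquad\text{for all }i>1\text{ and all }u.
\end{equation}
Define
\[
\|x\|=\max_{i\ne j}\frac{x_i-x_j}{1-w_iw_j},\qquad\kappa=w_N^2 .
\]
This seminorm vanishes exactly on constant vectors, so it is a norm on
$\mathcal V$. The bound $x_k-x_l\le\|x\|(1-w_kw_l)$ holds for all
$k,l$, including $k=l$.

Let $x=V-V'$, let $y$ be the vector on the left of
\eqref{eq:contract}, and fix $i\ne j$. Let $p$ be the transition law
from $i$ under a table that is optimal for $V'$. Let $q$ be the
transition law from $j$ under a table that is optimal for $V$. Then
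$T_i(\g,V)-T_i(\g,V')\le p\cdot x$ and
$T_j(\g,V)-T_j(\g,V')\ge q\cdot x$. The reference terms cancel in
$y_i-y_j$, so
\begin{align*}
y_i-y_j&\le(1-2h)(x_i-x_j)+h\sum_kp_k(x_k-x_j)+h\sum_kq_k(x_i-x_k)\\
&\le\|x\|\big[1-(1-2h)w_iw_j-h(p\cdot w)w_j-hw_i(q\cdot w)\big]\\
&\le\|x\|\big[1-w_iw_j-hw_iw_j\big]
\le(1-\kappa h)\|x\|(1-w_iw_j).
\end{align*}
The third inequality applies \eqref{eq:w} to one of $i,j$ that is not
$1$. This proves \eqref{eq:contract}.

Banach's theorem, applied to $V\mapsto V+\frac12F(\g,V)$, gives the
unique zero $V^*(\g)$. By \eqref{eq:contract} and the triangle
inequality, $\kappa\|V-V'\|\le\|F(\g,V)-F(\g,V')\|$. For $V=V^*(\g)$
and $V'=V^*(\g')$, the right side equals
$\|F(\g',V')-F(\g,V')\|=O(|\g-\g'|)$. Hence $V^*$ is Lipschitz.

\section*{Appendix B: Proof of Lemma \ref{lem:fast}}

Fix $h\in(0,\frac12]$. Let $t_0=0$, and let $t_{k+1}$ be the first $t$
with $\sum_{r=t_k}^{t-1}a_r\ge h$. By Assumption~\ref{as:update}(b),
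the sum of $\alpha^t(i)$ over the block $[t_k,t_{k+1})$ tends to $h$
for each $i\ne I$. The sum of $\eg_t$ over the block tends to $0$, so
$\g^t$ moves by $o(1)$ in the block. Put
\[
E_k=\|V^{t_k}-V^*(\g^{t_k})\|,\qquad
M_k=\max_{t_k\le t\le t_{k+1}}\|V^t-V^{t_k}\|.
\]
Below, the constants $c$ and $O(\cdot)$ do not depend on $h$ or $k$,
and $o(\cdot)$ refers to $k\to\infty$.

Each slot multiplies $1+\|V^t\|$ by at most
$1+c\sum_{i\ne I}\alpha^t(i)$, and $V^*$ is bounded on $\mathcal G$.
Thus $1+\|V^t\|=O(1+E_k)$ throughout block $k$, for all large $k$.
Since $\sum_t\alpha^t(i)^2<\infty$, the martingale
\[
\sum_k\ \sum_{t_k\le t<t_{k+1}}\alpha^t(i)\,
\frac{Y^t(i)-F_i(\g^t,V^t)}{1+E_k}
\]
has summable conditional variances, and so converges a.s. Therefore,
uniformly for $t_k\le t\le t_{k+1}$,
\begin{equation}\label{eq:block}
V^t(i)-V^{t_k}(i)=\sum_{r=t_k}^{t-1}\alpha^r(i)F_i(\g^{t_k},V^r)+o(1+E_k).
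\end{equation}
The map $F(\g^{t_k},\cdot)$ is Lipschitz and vanishes at
$V^*(\g^{t_k})$. Hence \eqref{eq:block} gives
$M_k\le ch(E_k+M_k)+o(1+E_k)$. For small $h$, it follows that
$M_k\le2chE_k+o(1+E_k)$. Replacing $V^r$ by $V^{t_k}$ in
\eqref{eq:block} now gives
\[
V^{t_{k+1}}=V^{t_k}+hF(\g^{t_k},V^{t_k})+O(h^2E_k)+o(1+E_k).
\]
Apply \eqref{eq:contract} with $V'=V^*(\g^{t_k})$, and use
$V^*(\g^{t_{k+1}})-V^*(\g^{t_k})\to0$. We obtain
\[
E_{k+1}\le\big(1-\kappa h+O(h^2)+o(1)\big)E_k+o(1).
\]
Choose $h$ so small that the term $O(h^2)$ is at most $\kappa h/2$.
Then $E_k\to0$. Hence $M_k\to0$, and the lemma follows.

\section*{Appendix C: Proof of Lemma \ref{lem:slow}}

\emph{Step 1: Two convergent series.} Almost surely, the vector series
\begin{equation}\label{eq:series}
\sum_t\eg_t\big(\mathbf P(t)-\overline{\mathbf P}-\s(X_t)\big)
\qquad\text{and}\qquad\sum_t\eg_t\Delta(X_t)
\end{equation}
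converge. The first is a martingale with summable variances. The
second is the sum of such a martingale,
$\sum\eg_t(p(\cdot|X_t)-\mathbf e_{\Q(t+1)})$, and of
$\sum\eg_t(\mathbf e_{\Q(t+1)}-\mathbf e_{\Q(t)})$, which converges by
summation by parts. Fix a sample path on which these series converge
and Lemma~\ref{lem:fast} holds. The rest of the proof is
deterministic.

Let $\z$ be the maximizer in Assumption~\ref{as:greedy}(b). If $\mu$
is greedy at $\g$, then
\begin{equation}\label{eq:super}
(\z-\g)\cdot\s(\mu)=L(\mu,\z)-L(\mu,\g)\ge G(\z)-G(\g)\ge0 .
\end{equation}
Let $\gb$ be a limit point of $\g^t$ that is farthest from $\z$. We
show that $\g^t\to\gb$. This is clear if $\gb=\z$, so suppose in
Steps~2 and~3 that $\gb\ne\z$.

\emph{Step 2: A linear inequality near $\gb$.} Put
$\ell(x)=(\z-\gb)\cdot\s(x)$. We claim that some vector $\phi$
satisfies
\begin{equation}\label{eq:cert}
\ell(x)\ge\phi\cdot\Delta(x)
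\qquad\text{for all $x$ in a neighborhood of }\X(\gb).
\end{equation}
Suppose that $\X$ is finite, so that $\X(\gb)$ is open. By
\eqref{eq:super}, $\sum\mu(x)\ell(x)\ge0$ for every $\mu\ge0$ on
$\X(\gb)$ with $\sum\mu(x)\Delta(x)=0$. Farkas' lemma then gives
$\phi$.

Otherwise $\z$ is the only maximizer, and the last inequality in
\eqref{eq:super} is strict at $\gb$. The convex hull of
$\{(\Delta(x),\ell(x)):x\in\X(\gb)\}$ is then a compact set that
misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives
$\psi$ and $\lambda\ge0$ with $\psi\cdot\Delta+\lambda\ell>0$ on
$\X(\gb)$. Integrating against a greedy steady state shows that
$\lambda>0$. Take $\phi=-\psi/\lambda$. The strict inequality persists
on a neighborhood, which proves the claim.

Greediness is a closed condition on $(x,\g,\{V_n\})$. By
Lemma~\ref{lem:fast} and compactness, $X_t$ therefore approaches
$\X(\gb)$ along any subsequence on which $\g^t\to\gb$. So there is
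$\rho>0$ such that $X_t$ satisfies \eqref{eq:cert} for all large $t$
with $|\g^t-\gb|\le\rho$.

\emph{Step 3: The farthest limit point is the limit.} Write
\begin{equation}\label{eq:proj}
\g^{t+1}-\g^t=\eg_t(\mathbf P(t)-\overline{\mathbf P})+\boldsymbol\zeta_t .
\end{equation}
Here $\zeta_{t,b}>0$ only if $\gamma_b^{t+1}=0$, and $\zeta_{t,b}<0$
only if $\gamma_b^{t+1}=\gamma_{\max}$. Shrink $\rho$ so that the ball
of radius $2\rho$ about $\gb$ meets only those faces of $\mathcal G$
that contain $\gb$. Let $t$ be large and $|\g^t-\gb|\le\rho$. Then
$\zeta_{t,b}>0$ implies $\bar\gamma_b=0$, and $\zeta_{t,b}<0$ implies
$\bar\gamma_b=\gamma_{\max}$. Hence
$(\z-\gb)\cdot\boldsymbol\zeta_t\ge0$, and \eqref{eq:cert} gives
\begin{equation}\label{eq:mono}
(\z-\gb)\cdot(\g^{t+1}-\g^t)\ge
\eg_t(\z-\gb)\cdot\big(\mathbf P(t)-\overline{\mathbf P}-\s(X_t)\big)
+\eg_t\,\phi\cdot\Delta(X_t).
\end{equation}
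By \eqref{eq:series}, the right side is the general term of a
convergent series.

Suppose that $\g^t\not\to\gb$. Shrinking $\rho$ again, we may assume
that $|\g^t-\gb|>\rho$ infinitely often. Take $t_k\to\infty$ with
$\g^{t_k}\to\gb$. Let $r_k$ be the least index such that
$|\g^t-\gb|\le\rho$ for all $t\in[r_k,t_k]$. Then $r_k\to\infty$. The
increments of $\g^t$ tend to zero, so a subsequence of $\g^{r_k}$
tends to a point $\mathbf y$ with $|\mathbf y-\gb|=\rho$. Summing
\eqref{eq:mono} over $r_k\le t<t_k$ and passing to the limit gives
$(\z-\gb)\cdot(\gb-\mathbf y)\ge0$. Hence
\[
|\z-\mathbf y|^2\ge|\z-\gb|^2+\rho^2 .
\]
But $\mathbf y$ is a limit point, so this contradicts the choice of
$\gb$. Thus $\g^t\to\g^\infty:=\gb$.

\emph{Step 4: The power constraints.} The probability measures
$\sum_{t<T}\eg_t\delta_{X_t}/\sum_{t<T}\eg_t$ on the compact set $\X$
have a weak limit point $\mu$. It is a steady state by
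\eqref{eq:series}. It is greedy at $\g^\infty$, because $X_t$
approaches $\X(\g^\infty)$.

If $\gamma_b^\infty<\gamma_{\max}$, then $\zeta_{t,b}\ge0$ eventually.
By \eqref{eq:proj} and \eqref{eq:series}, the partial sums of
$\eg_ts_b(X_t)$ are then bounded above, so $s_b(\mu)\le0$. In the same
way, $s_b(\mu)\ge0$ if $\gamma_b^\infty>0$. Every term
$(z_b-\gamma_b^\infty)s_b(\mu)$ is therefore at most $0$. By
\eqref{eq:super}, all these terms vanish and $G(\g^\infty)=G(\z)$. In
particular $s_b(\mu)=0$ if $\gamma_b^\infty=\gamma_{\max}$, since
$z_b<\gamma_{\max}$. Thus $\s(\mu)\le\mathbf 0$ and
$\g^\infty\cdot\s(\mu)=0$.

\section*{Appendix D: Proof of Proposition \ref{prop:weak}}

The first series in \eqref{eq:series} still converges. Put
$S(r,r')=\sum_{r\le t<r'}\eg_t$. We first show that, a.s.,
\begin{equation}\label{eq:avg}
\sum_{r\le t<r'}\eg_t\Delta(X_t)=o\big(1+S(r,r')\big)
\qquad\text{as }r\to\infty,\text{ uniformly in }r'.
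\end{equation}
Under the first hypothesis this follows from Step~1 of Appendix~C.
Under the second, closedness of the greedy condition and
Lemma~\ref{lem:fast} show that $\mathsf P_{\g}$ is continuous and that
$p(\cdot|X_t)=\mathbf e_{\Q(t)}\mathsf P_{\g^t}+o(1)$. Fix $m$, and
write $\mathsf P=\mathsf P_{\g^{t-m}}$ and
$\boldsymbol\xi_t=\mathbf e_{\Q(t+1)}-p(\cdot|X_t)$. Iterating over
$m$ slots gives
\[
\Delta(X_t)=\mathbf e_{\Q(t-m)}\mathsf P^m(\mathsf P-\mathsf I)
+\sum_{j=1}^m\boldsymbol\xi_{t-j}\mathsf P^{j-1}(\mathsf P-\mathsf I)+o(1).
\]
For each $j$, the $j$-th terms, weighted by $\eg_t$, sum to a
convergent martingale. The maximum absolute row sum of
$\mathsf P_{\g}^m(\mathsf P_{\g}-\mathsf I)$ is continuous in $\g$ and
decreases to $0$ as $m\to\infty$. By Dini's theorem it does so
uniformly on $\mathcal G$. Since $m$ is arbitrary, \eqref{eq:avg}
follows.

The function $G$ is concave and Lipschitz, so its set $\mathcal Z$ of
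maximizers is convex and compact. Let $\gb$ be a limit point farthest
from $\mathcal Z$, and let $\z$ be the point of $\mathcal Z$ nearest
to $\gb$. Suppose that $\gb\ne\z$. Then $G(\z)>G(\gb)$, so the
separation argument of Step~2 gives \eqref{eq:cert} with a margin
$2\eta>0$. Adding this margin to \eqref{eq:mono} and using
\eqref{eq:avg}, we get
\[
(\z-\gb)\cdot(\g^{r'}-\g^r)\ge\eta S(r,r')-o(1)
\]
for every stay $[r,r']$ in a small ball about $\gb$, as $r\to\infty$.
So no stay is infinite, and Step~3 produces a limit point $\mathbf y$
on the boundary of the ball. The sums $S(r_k,t_k)$ are bounded away
from zero, because the iterates travel a distance $\rho-o(1)$. Hence
$(\z-\gb)\cdot(\gb-\mathbf y)>0$. Thus $\mathbf y$ is farther than
$\gb$ from the half-space
$\{\mathbf v:(\gb-\z)\cdot(\mathbf v-\z)\le0\}$, which contains
$\mathcal Z$. This contradicts the choice of $\gb$, so all limit
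points lie in $\mathcal Z$.

If $\mathcal Z$ is a single point, then $\g^t$ converges, and Step~4
applies with \eqref{eq:avg} in place of the second series in
\eqref{eq:series}.

\section*{Appendix E: Proof of Corollary \ref{cor:static}}

Assumption~\ref{as:update} holds by Remark~1. Let $\mathcal M$ consist
of all steady states. For a given $\g$, put
$W(\Q)=\sum_nV_n^*(\g)(\Q_n)$ and
$\theta=\sum_nT_{n,I}(\g,V_n^*(\g))$. Adding the Bellman equations of
the clusters gives
\[
D(x)+\g\cdot\s(x)+W\cdot\Delta(x)\ge\theta,
\]
with equality on $\X(\g)$. Integrating against a steady state proves
Assumption~\ref{as:greedy}(a). Every maximizer $\z$ satisfies
\[
\min D\le G(\mathbf 0)\le G(\z)\le\max D-\sigma\sum_bz_b,
\]
which proves Assumption~\ref{as:greedy}(b).

Finally, $G(\g)=G_0(\g)-\g\cdot\overline{\mathbf P}$, where $G_0$ does
not depend on the budgets. For every maximizer $\z$, the vector $-\z$
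is a subgradient of the convex function
$\overline{\mathbf P}\mapsto\max_{\mathcal G}G$. A finite convex
function is differentiable almost everywhere. Hence the maximizer is
unique for almost every $\overline{\mathbf P}$, and
Assumption~\ref{as:reg} holds in both cases of the corollary.

\end{document}
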